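# NP-Hardness of the Condition-Number Barrier in Sparse and Low-Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex loss with condition number $\kappa$, polynomial-time algorithms can match the best $k$-sparse model with $O(\kappa k)$ features. Axiotis and Sviridenko conjectured that the exponent of $\kappa$ cannot be lowered. Lin, Mirrokni and Woodruff recently proved this for least squares, assuming a randomized form of the Small-Set Expansion Hypothesis. We prove the conjecture assuming only $\mathrm P\ne\mathrm{NP}$. First, for least squares and every sufficiently large constant $\kappa$, we show that it is NP-hard to match the best $k$-sparse fit with $ck\kappa/\log\kappa$ features, where $c>0$ is absolute. Second, we remove the logarithm for nonnegative least squares and for least squares with a squared hinge term. Third, for general smooth and strongly convex losses, we obtain hardness up to $(1-\gamma)\kappa k$ features for every $\gamma>0$. Each result has a counterpart with rank in place of sparsity. The main construction lifts a constraint system to a tensor power and tests one factor at a time, so that the sparsity gap grows exponentially while the norm of the system stays bounded.

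## 1. Introduction

Sparsity and low rank are two standard ways of keeping a statistical model small. Fitting a model under either constraint is NP-hard, even for the squared loss [Nat95]. Algorithms are therefore usually allowed a larger model. They must reach the loss of the best model of size $k$, but may return one of size $s>k$.

The known bounds on $s/k$ depend on the condition number $\kappa$ of the loss. Greedy methods achieve $O(\kappa\log(1/\varepsilon))$ at relative accuracy $\varepsilon$ [SSZ10, SGS11], and iterative hard thresholding achieves $O(\kappa^2)$ [JTK14]. Axiotis and Sviridenko obtained $O(\kappa)$ for sparsity [AS21, AS22] and $O(\kappa+\log(1/\varepsilon))$ for rank [AS22]. They conjectured in [AS21] that no polynomial-time algorithm achieves $s/k=O(\kappa^{1-\gamma})$ for any $\gamma>0$, where $\kappa$ is the condition number restricted to sparse directions.

Lin, Mirrokni and Woodruff [LMW26] derived this statement for least squares from a randomized version of the Small-Set Expansion Hypothesis [RS10, RST12]. To our knowledge, that hypothesis is not known to follow from $\mathrm P\ne\mathrm{NP}$. In this paper we give deterministic reductions from satisfiability, which establish the barrier without it.

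### 1.1. Contribution

Our instances have bounded *global* condition number, so the results apply to every restricted condition number as well.

1. (*Least squares.*) It is NP-hard to match the best $k$-sparse least-squares fit with $ck\kappa/\log\kappa$ features (Theorem 4.2). This proves the conjecture under $\mathrm P\neq\mathrm{NP}$, and for randomized algorithms under $\mathrm{RP}\ne\mathrm{NP}$ (Corollary 4.3). Compared with the statement in [LMW26], the assumption is weaker and the excluded range grows from $\kappa^{1-\gamma}$ to $o(\kappa/\log\kappa)$.

2. (*Linear bounds.*) With a squared hinge term or a nonnegativity constraint, the lower bound is $c\kappa k$ (Theorem 4.4). For general convex losses it is $(1-\gamma)\kappa k$ (Theorem 4.5). In particular, the $O(\kappa k)$ guarantee of [AS21, AS22] is optimal up to a constant unless $\mathrm P=\mathrm{NP}$.

3. (*Rank constraints.*) The same three bounds hold for rank-constrained minimization.

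4. (*Best subset selection.*) With exactly $k$ features, it is NP-hard to approximate the explained sum of squares within a ratio better than $O(\log\kappa/\kappa)$. Forward selection achieves $\Omega(1/\kappa)$ [DK11], so it is optimal up to a logarithm.

### 1.2. Related works

Foster, Karloff and Thaler [FKT15] proved strong inapproximability for sparse regression, without control of the condition number. Zhang, Wainwright and Jordan [ZWJ14] showed that restricted eigenvalues affect the prediction error of efficient estimators, when the output must be $k$-sparse. Gupte, Vafa and Vaikuntanathan [GVV24] related the conditioning of sparse regression to lattice problems. The closest work to ours is [LMW26]. We do not use its reduction.

Several of our ingredients are classical. Encoding labels by indicator vectors and consistency by equality of marginals goes back to [ABSS97]. Tensor powers amplify the hardness of finding sparse codewords [DMS03], and axis-parallel tests are standard for product codes [BS06]. We also use the entropy argument behind Han's inequality [Han78].

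Lemma C.2 is a weighted isoperimetric inequality of the type proved by Talagrand [Tal93] and made robust by Khot, Minzer and Safra [KMS18]. We prove it by the semigroup method [Led94]. The use of nonnegativity in Theorem 4.4 is related to verification with nonnegative quantum proofs [JW23, BFM24]. Theorem 4.5 builds on the connection between two-prover games and quadratic maximization [FL92, BR95].

The main new step is Theorem 4.1. It gives a Euclidean lower bound on the residual of a lifted system of norm at most one, for sparse vectors with arbitrary signs and magnitudes.

### 1.3. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_0$ for the number of nonzero entries of $x$. The all-ones vector is $\mathbf 1$. The positive and negative parts of $x$ are $x^+$ and $x^-$, so that $x=x^+-x^-$. Squares of vectors are taken entrywise. For a square matrix $X$, the vector $\operatorname{diag}X$ is its diagonal, and $\operatorname{off}X$ is $X$ with its diagonal set to zero. Logarithms are natural. Expectations over finite sets are uniform unless we specify a distribution.

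## 2. Problem formulation and background

### 2.1. Sparse and rank-constrained minimization

A function $f$ has *condition number at most $\kappa$* if it is $\mu$-strongly convex with $L$-Lipschitz gradient and $L/\mu\le\kappa$. The restricted condition number $\kappa_j$ is defined in the same way, using only directions of sparsity (or rank) at most $j$. Thus $\kappa_j\le\kappa$. A *least-squares objective* has the form $f(x)=\|Ax-b\|^2$ with rational $A$ and $b$, where $x$ may be a vectorized matrix.

The *size* of a vector is its number of nonzero entries, and the size of a matrix is its rank. Given $f$, $k$ and $\varepsilon>0$, the task is to find a point $x$ of small size such that
$$
f(x)\le \min_{\operatorname{size}(z)\le k}f(z)+\varepsilon. \tag{1}
$$
We measure progress by the *gain*
$$
\Gamma(x):=f(0)-f(x).
$$

### 2.2. Two NP-hard gap problems

We use two consequences of the PCP theorem [ALMSS98].

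**Fact 2.1** ([Fei98]). *There is a constant $\varepsilon_0\in(0,1)$ with the following property. Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in exactly five clauses. It is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least an $\varepsilon_0$ fraction of the clauses.*

We call formulas of the second kind *far from satisfiable*. Throughout, we fix the absolute constants
$$
K:=25/\varepsilon_0,\qquad \theta:=1/(16K).
$$

A Label Cover instance consists of a left-regular bipartite graph $(U,W,E)$, alphabets $\Sigma_U$ and $\Sigma_W$, and a map $\varphi_{uw}:\Sigma_U\to\Sigma_W$ for each edge. A labeling satisfies the edge $uw$ if $\varphi_{uw}$ sends the label of $u$ to the label of $w$.

**Fact 2.2** ([Raz98]). *For every $\zeta\in(0,1)$, it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges from those in which every labeling satisfies at most a $\zeta$ fraction. The alphabet sizes depend only on $\zeta$.*

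Fact 2.2 is needed only for Theorem 4.5.

### 2.3. A preliminary look at the classical reduction

The following informal calculation motivates our construction and is not used in the proofs. The classical reduction has one variable for each vertex and label, and it requires the variables at each vertex to sum to one. A solution with $t$ labels per vertex leaves residuals of constant $\ell_1$ norm, whose squared Euclidean norm may be as small as $1/t$. A ridge term of weight about $1/t$ therefore preserves the gap.

However, an equation that sums $d$ labels has squared norm $d$. The condition number is then about $td$. Since the alphabet must have at least $t$ labels, this argument gives a sparsity gap of at most about $\sqrt\kappa$.

To get past this, we use labels that are strings and sum over only one symbol in each equation. No equation then compares the total masses at two unrelated vertices. We recover that comparison from an isoperimetric inequality.

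## 3. Reductions

### 3.1. The lifted constraint system

Fix a formula as in Fact 2.1. Let $V$ be its set of clauses and $n=|V|$. Index the satisfying assignments of each clause by $\Sigma=\{1,\dots,7\}$.

A *base test* is a tuple $(v,w,\varphi,\varphi')$ with $v,w\in V$ and $\varphi,\varphi':\Sigma\to\{0,1\}$. A random base test is of each of the following types with probability $1/2$.

- **Consistency test.** Choose a uniform clause $v$, a uniform variable $z$ of $v$, and a uniform clause $w$ among the five containing $z$. The maps $\varphi$ and $\varphi'$ read the value of $z$ from a label of $v$ and of $w$, respectively.
- **Mass test.** Choose $v$ and $w$ independently and uniformly, and let $\varphi=\varphi'\equiv0$.

In both types, each of $v$ and $w$ is uniform. For $a\in\mathbb R^\Sigma$, define $\varphi a\in\mathbb R^{\{0,1\}}$ by $(\varphi a)(j)=\sum_{\sigma:\varphi(\sigma)=j}a(\sigma)$.

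Now fix an integer $\ell\ge1$ and put
$$
k=n^\ell,\qquad p=(7n)^\ell .
$$
We view $x\in\mathbb R^p$ as a family of $k$ *blocks* $x_v\in\mathbb R^{\Sigma^\ell}$, indexed by $v\in V^\ell$. For $i\in[\ell]$ and $\tau\in\Sigma^{[\ell]\setminus\{i\}}$, the *line* $x_v[i,\tau]\in\mathbb R^\Sigma$ consists of the entries of $x_v$ whose labels agree with $\tau$ outside position $i$.

A random *lifted test* $e=(i,v,w,\varphi,\varphi')$ is drawn as follows. Choose $i\in[\ell]$ uniformly and draw a base test $(v_i,w_i,\varphi,\varphi')$. For each $j\ne i$, choose $v_j=w_j$ independently and uniformly from $V$. Each of $v$ and $w$ is then uniform on $V^\ell$ and independent of $i$. The *residual* of $x$ is
$$
R_e(x):=\varphi x_v-\varphi'x_w,
$$
where the maps are applied to every line in direction $i$. Define
$$
Q(x):=\frac{k}{28}\,\mathbb E_e\|R_e(x)\|^2. \tag{2}
$$
Since $\|\varphi a\|^2\le7\|a\|^2$, we have
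$$
\mathbb E_e\|\varphi x_v\pm\varphi'x_w\|^2\le \frac{28}{k}\|x\|^2,
\qquad\text{and hence}\qquad 0\le Q(x)\le\|x\|^2. \tag{3}
$$
The bound on $Q$ does not depend on $\ell$.

If the formula is satisfiable, a satisfying assignment gives a label $\sigma_c$ to each clause $c$. Let $x^\star_v$ be the indicator vector of $(\sigma_{v_1},\dots,\sigma_{v_\ell})$. All residuals of $x^\star$ vanish, so
$$
x^\star\in\{0,1\}^p,\qquad \|x^\star\|_0=k,\qquad Q(x^\star)=0. \tag{4}
$$

### 3.2. From penalties to objectives

A *penalty* is a convex function $D:\mathbb R^p\to[0,\infty)$ with $D(0)=0$ and $2$-Lipschitz gradient. Given $\kappa>1$, put $\lambda=1/(\kappa-1)$ and define
$$
\begin{aligned}
f(x)&=D(x)+\lambda\|x-\mathbf 1\|^2, && x\in\mathbb R^p,\\
F(X)&=D(\operatorname{diag}X)+\|\operatorname{off}X\|_F^2+\lambda\|X-I\|_F^2, && X\in\mathbb R^{p\times p}.
\end{aligned}\tag{5}
$$
Both functions are $2\lambda$-strongly convex with $2(1+\lambda)$-Lipschitz gradient, so their condition numbers are at most $\kappa$.

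If $X$ is diagonal with diagonal $x$, then $F(X)=f(x)$ and $\operatorname{rank}X=\|x\|_0$. It therefore suffices to prove lower bounds on the gain for vectors and upper bounds for matrices. The gain of a matrix is
$$
\Gamma(X)=2\lambda\operatorname{tr}X-\lambda\|X\|_F^2-D(\operatorname{diag}X)-\|\operatorname{off}X\|_F^2. \tag{6}
$$
In particular, a Boolean vector $x^\star$ with $k$ ones has gain $\lambda k-D(x^\star)$.

### 3.3. Comparison of reductions

We use three penalties. To define the second, let $M$ be the symmetric operator
$$
(Mx)_v(\sigma)=\frac1\ell\sum_{\sigma'\sim\sigma}x_v(\sigma'),
$$
where $\sigma'\sim\sigma$ means that the strings differ in exactly one position. Each string has $6\ell$ neighbors, so $M$ has operator norm $6$.

The third penalty starts from Label Cover, with $k=|U|$ and $p=k|\Sigma_U|$. Let $\mathcal P$ be the polytope of all $z=(z_u)_{u\in U}\ge0$ such that $\|z_u\|_1\le1$ for all $u$, and $\varphi_{uw}z_u=\varphi_{u'w}z_{u'}$ whenever $uw,u'w\in E$. Note that $0\in\mathcal P$.

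| Penalty $D(x)$ | Lifting order $\ell$ | Hard range of $s/k$ | Theorem |
|---|---|---|---|
| $Q(x)$ | $\lceil\theta^{-1}\log(\kappa/\theta)\rceil$ | $c\kappa/\log\kappa$ | 4.2 |
| $\frac13\big(Q(x)+\frac1{36}\lVert Mx\rVert^2+\lVert x^-\rVert^2\big)$ | $\kappa$ | $c\kappa$ | 4.4 |
| $\operatorname{dist}(x,\mathcal P)^2$ | none | $(1-\gamma)\kappa$ | 4.5 |

In the first two rows $\kappa\ge2$ is an integer, and the quadratic terms can be written explicitly as $\|Ax-b\|^2$. To see this, list each consistency test $n$ times and each mass test $15$ times. This produces $30\ell nk$ equally likely lifted tests, and
$$
Q(x)=\frac1{840\ell n}\sum_e\|R_e(x)\|^2 .
$$
Every square in (5) thus has the form $N^{-1}(a^\top x-c)^2$, with $a$ and $c$ rational and $N$ a polynomially bounded integer. Such a term is the sum of $N$ copies of $((a^\top x-c)/N)^2$.

In the third row the objective is specified by the inequalities defining $\mathcal P$. Its values and gradients are computable in polynomial time by convex quadratic programming. For fixed parameters, all three reductions are deterministic and run in polynomial time.

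## 4. Statement of results

### 4.1. Soundness of the lifted system

The vector in (4) has a large sum and no residual. Our first result shows that sparse vectors cannot come close to this when the formula is far from satisfiable.

**Theorem 4.1** (Residuals of sparse vectors). *Suppose the formula is far from satisfiable. If $\|x\|_0\le s\le\theta e^{\theta\ell}k$, then*
$$
\langle\mathbf 1,x\rangle^2\le K_1\,\ell\,s\,Q(x),\qquad K_1:=1008K^2 .
$$

The admissible ratio $s/k$ is exponential in $\ell$, while the loss in the inequality is linear in $\ell$. This loss becomes the factor $\log\kappa$ below.

### 4.2. Sparse and low-rank least squares

**Theorem 4.2** (Least squares). *There is an absolute constant $C$ such that the following holds for every integer $\kappa\ge2$, both for sparsity and for rank. Given a least-squares objective of condition number at most $\kappa$, an integer $k$ and a rational $g>0$, it is NP-hard to distinguish between:*

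**(Yes)** *Some point of size at most $k$ has gain at least $g$.*

**(No)** *Every point of size $s\le\kappa k$ has gain at most $\displaystyle C\,\frac{\log\kappa}{\kappa}\cdot\frac sk\cdot g$.*

*Moreover, the value of the objective at zero is at most $\kappa^Cg$.*

**Corollary 4.3** (The conjecture of Axiotis and Sviridenko). *Let $u$ be a nondecreasing function with $u(\kappa)=o(\kappa/\log\kappa)$, for example $u(\kappa)=C'\kappa^{1-\gamma}$ with $\gamma\in(0,1]$. Suppose a polynomial-time algorithm achieves (1) for every least-squares objective of full column rank, with an output whose size $s$ satisfies*
$$
s\le k\,u(\kappa_{s+k}).
$$
*Then $\mathrm P=\mathrm{NP}$. If the algorithm is randomized and succeeds with probability at least $2/3$, then $\mathrm{RP}=\mathrm{NP}$. This holds both for sparsity and for rank, even if the running time depends arbitrarily on the global condition number and on $f(0)/\varepsilon$.*

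Taking $s\le k$ in Theorem 4.2 shows that the best gain with $k$ features is NP-hard to approximate within any ratio above $C\log\kappa/\kappa$. This is the statement on subset selection in Section 1.1.

### 4.3. Linear lower bounds

The logarithm disappears when negative coefficients are penalized.

**Theorem 4.4** (Least squares with a squared hinge). *There is an absolute constant $C$ such that the following holds for every integer $\kappa\ge2$. Given an objective $\|Ax-b\|^2+\frac13\|x^-\|^2$ of condition number at most $\kappa$, an integer $k$ and a rational $g>0$, it is NP-hard to distinguish between:*

**(Yes)** *Some nonnegative point of size at most $k$ has gain at least $g$.*

**(No)** *Every point of size $s$ has gain at most $\displaystyle C\,\frac{s}{\kappa k}\,g$.*

*The same holds for rank, with the hinge applied to the diagonal entries.*

The least-squares part of these instances also has condition number at most $\kappa$, and the hinge vanishes when $x\ge0$. The theorem therefore applies to sparse nonnegative least squares as well.

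**Theorem 4.5** (General convex losses). *Fix a rational $\kappa>1$ and $\eta>0$. For the objectives (5) with $D=\operatorname{dist}(\cdot,\mathcal P)^2$ and $g=\lambda k$, both for sparsity and for rank, it is NP-hard to distinguish between:*

**(Yes)** *Some point of size at most $k$ has gain at least $g$.*

**(No)** *Every point of size $s$ has gain at most $\big(\sqrt{s/(\kappa k)}+\eta\big)^2g$.*

Given $\gamma\in(0,1)$, choose $\eta$ with $(\sqrt{1-\gamma}+\eta)^2\le1-\gamma/2$. The theorem then shows that achieving (1) with $\varepsilon=\gamma g/4$ and size at most $(1-\gamma)\kappa k$ is NP-hard.

**Remark 4.6.** At $s=k$, Theorem 4.5 excludes every approximation ratio above $1/\kappa$, and this constant is exact. Let $d$ be a best approximation of size at most $k$ to $\nabla f(0)$. By strong convexity, every point of size at most $k$ has gain at most $\|d\|^2/(2\mu)$. By smoothness, the usual hard-thresholding step $-d/L$ has gain at least $\|d\|^2/(2L)$.

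## 5. Concluding remarks

We have shown that the condition-number barrier follows from $\mathrm P\ne\mathrm{NP}$, for sparsity and for rank. For sparse minimization of general convex losses, the best achievable ratio $s/k$ is $\Theta(\kappa)$. For unconstrained sparse least squares it lies between $\Omega(\kappa/\log\kappa)$ and $O(\kappa)$.

We do not know whether the logarithm can be removed under $\mathrm P\ne\mathrm{NP}$. It enters our proof only through inequality (9), which compares the masses of the blocks. Our instances are also agnostic, in the sense that the best sparse model has nonzero loss. The results do not address exact recovery from noiseless measurements.

## Appendix A. Proof of main results

### A.1. Proof of Theorem 4.1

For $a\in\mathbb R^\Sigma$, let $\omega(a)=\|a\|_1-\|a\|_\infty$ be the mass outside a largest entry. For a block $y_v$, put $\omega_i(y_v)=\sum_\tau\omega(y_v[i,\tau])$.

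We first show that a vector with small residual must spread its mass within lines. The entropy bound in Lemma C.1 prevents sparse blocks from doing so. It then remains to show that the mass cannot hide in a few dense blocks, which is the role of Lemma C.2.

**Lemma A.1.** *Suppose the formula is far from satisfiable. Then every $y\in\mathbb R^p$ satisfies*
$$
\mathbb E_v\|y_v\|_1\le K\Big(\mathbb E_e\|R_e(y)\|_1+\mathbb E_{i,v}\,\omega_i(y_v)\Big). \tag{7}
$$

*Proof.* First let $\ell=1$. Write $R=\mathbb E_e\|R_e(y)\|_1$ and $\Omega=\mathbb E_v\,\omega(y_v)$. In each block choose an entry of largest absolute value, with label $\sigma_v$ and value $a_v$. Let $y'$ keep only these entries. The maps $\varphi$ do not increase the $\ell_1$ norm, so
$$
R':=\mathbb E_e\|R_e(y')\|_1\le R+2\Omega .
$$

Put $\bar a=\mathbb E_v|a_v|$. Mass tests have probability $1/2$, so $\mathbb E|a_v-a_w|\le2R'$ for independent $v$ and $w$. By Jensen's inequality,
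$$
\mathbb E_v\big||a_v|-\bar a\big|\le 2R' .
$$

For a random consistency test, let $\mathcal E$ be the event $\varphi(\sigma_v)\ne\varphi'(\sigma_w)$. Give each variable $z$ the majority value among the five labels that assign it, and let $p_z\le1/2$ be the fraction that disagree. This assignment falsifies at least $\varepsilon_0n$ clauses. The label of each falsified clause disagrees with it on some variable, so $\mathbb E_zp_z\ge\varepsilon_0/3$. In a consistency test $z$ is uniform, and given $z$ the clauses $v$ and $w$ are independent and uniform among its five occurrences. Hence
$$
\mathbb P(\mathcal E)=\mathbb E_z\,2p_z(1-p_z)\ge\varepsilon_0/3 .
$$

On $\mathcal E$, the residual of $y'$ has $\ell_1$ norm $|a_v|+|a_w|$. Therefore
$$
2R'\ge\mathbb E\big[|a_v|\mathbf 1_{\mathcal E}\big]\ge\frac{\varepsilon_0}{3}\,\bar a-2R' .
$$
This gives $\bar a\le12R'/\varepsilon_0$, and so
$$
\mathbb E_v\|y_v\|_1=\bar a+\Omega\le\frac{12}{\varepsilon_0}(R+2\Omega)+\Omega\le K(R+\Omega).
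$$

For general $\ell$, fix $i$, the clauses $(v_j)_{j\ne i}$ and the string $\tau$. Apply the case $\ell=1$ to the family $(y_v[i,\tau])_{v_i\in V}$. Summing over $\tau$ and averaging over $i$ and $(v_j)_{j\ne i}$ gives (7). ∎

**Proof of Theorem 4.1.** Define
$$
h(v)=\sum_\sigma x_v(\sigma),\qquad m_v=\|x_v\|_0,\qquad t=s/k,\qquad q=\mathbb E_e\|R_e(x)\|^2 .
$$
Then $\mathbb E\,m_v\le t$. The claim is trivial if $\mathbb Eh=0$. Otherwise, since both sides are homogeneous of degree two, we may assume $\mathbb Eh=1$.

*Step 1: residuals control the block sums.* The vector $R_e(x)$ has at most $m_v+m_w$ nonzero entries, and they sum to $h(v)-h(w)$. Thus
$$
|h(v)-h(w)|\le\|R_e(x)\|_1\le\sqrt{m_v+m_w}\,\|R_e(x)\| .
$$
By Cauchy–Schwarz,
$$
\mathbb E_e\|R_e(x)\|_1\le\sqrt{2tq}. \tag{8}
$$
In a lifted mass test in direction $i$, the tuple $w$ is obtained from $v$ by resampling coordinate $i$. Such tests have total probability $1/(2\ell)$ for each $i$. The quantity $\mathcal D(h,m)$ of Lemma C.2 is therefore at most $2\ell q$, and that lemma gives
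$$
\mathbb E|h-1|\le\pi\sqrt{\ell tq}. \tag{9}
$$

*Step 2: truncation.* Call a block $v$ *heavy* if $m_v>e^{\theta\ell}$, and *light* otherwise. By Markov's inequality, the fraction of heavy blocks is at most $te^{-\theta\ell}\le\theta$. Put $\nu_v=\max(1,\|x_v\|_1)$ and
$$
y_v=\begin{cases}x_v/\nu_v&\text{if $v$ is light},\\ 0&\text{if $v$ is heavy}.\end{cases}
$$
For light $v$ we have $\|y_v\|_1\ge\min(1,|h(v)|)\ge1-|h(v)-1|$. Together with (9), this gives
$$
\mathbb E_v\|y_v\|_1\ge1-\theta-\pi\sqrt{\ell tq}. \tag{10}
$$
Every block of $y$ has $\ell_1$ norm at most $1$ and at most $e^{\theta\ell}$ nonzero entries. By Lemma C.1,
$$
\mathbb E_{i,v}\,\omega_i(y_v)\le\theta. \tag{11}
$$

*Step 3: truncation adds little residual.* Consider a test $e=(i,v,w,\varphi,\varphi')$ in which both blocks are light. We claim that
$$
\|R_e(y)\|_1\le2\|R_e(x)\|_1+2\omega_i(y_v)+2\omega_i(y_w). \tag{12}
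$$
By symmetry we may assume $\nu_v\ge\nu_w$. Each line $a$ satisfies $\|\varphi a\|_1\ge\|a\|_\infty-\omega(a)=\|a\|_1-2\omega(a)$. If $\nu_v>\nu_w$, then $\nu_v=\|x_v\|_1$, and hence
$$
\nu_v-\nu_w\le\|\varphi x_v\|_1+2\omega_i(x_v)-\|\varphi'x_w\|_1\le\|R_e(x)\|_1+2\omega_i(x_v).
$$
The final bound also holds when $\nu_v=\nu_w$. Now write
$$
R_e(y)=\frac{R_e(x)}{\nu_v}-\Big(\frac1{\nu_w}-\frac1{\nu_v}\Big)\varphi'x_w .
$$
Since $\|\varphi'x_w\|_1\le\nu_w$, the last term has $\ell_1$ norm at most $(\nu_v-\nu_w)/\nu_v$. Using $\nu_v\ge1$ and $\omega_i(x_v)/\nu_v=\omega_i(y_v)$, we obtain (12).

A test involves a heavy block with probability at most $2\theta$, and in that case $\|R_e(y)\|_1\le1$. Combining this with (8), (11) and (12),
$$
\mathbb E_e\|R_e(y)\|_1\le2\sqrt{2tq}+6\theta. \tag{13}
$$

*Step 4: conclusion.* Substituting (10), (11) and (13) into Lemma A.1 gives
$$
1-(7K+1)\theta\le\pi\sqrt{\ell tq}+2K\sqrt{2tq}.
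$$
The left side is at least $1/2$. Since $K\ge25$, the right side is at most $3K\sqrt{\ell tq}$. Hence $(\mathbb Eh)^2=1\le36K^2\ell tq$. The theorem follows from $\mathbb Eh=\langle\mathbf 1,x\rangle/k$, $t=s/k$ and $q=28Q(x)/k$. ∎

### A.2. Proof of Theorem 4.2 and Corollary 4.3

The diagonal of a low-rank matrix need not be sparse. The next lemma bounds its tail by the off-diagonal entries.

**Lemma A.2.** *Suppose the formula is far from satisfiable, and let $X\in\mathbb R^{p\times p}$ have rank $s\le\theta e^{\theta\ell}k$. Then*
$$
(\operatorname{tr}X)^2\le5K_1\ell s\,\big(Q(\operatorname{diag}X)+\|\operatorname{off}X\|_F^2\big).
$$

*Proof.* Put $x=\operatorname{diag}X$ and $\delta=\|\operatorname{off}X\|_F$. Let $S$ index $s$ entries of $x$ of largest absolute value, and let $T$ be its complement. Write $x=x_S+x_T$ accordingly.

The diagonal matrix with diagonal $x$ is at distance $\delta$ from the rank-$s$ matrix $X$. By the Eckart–Young theorem, $\|x_T\|\le\delta$. The principal submatrix $X_{TT}$ has rank at most $s$, so
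$$
|\langle\mathbf 1,x_T\rangle|=|\operatorname{tr}X_{TT}|\le\sqrt s\,\|X_{TT}\|_F\le\sqrt{2s}\,\delta .
$$
Since $\sqrt Q$ is a seminorm, (3) gives $\sqrt{Q(x_S)}\le\sqrt{Q(x)}+\delta$. Applying Theorem 4.1 to $x_S$,
$$
|\operatorname{tr}X|\le\sqrt{K_1\ell s}\,\big(\sqrt{Q(x)}+\delta\big)+\sqrt{2s}\,\delta
\le\sqrt{K_1\ell s}\,\big(\sqrt{Q(x)}+2\delta\big).
$$
Cauchy–Schwarz finishes the proof. ∎

**Proof of Theorem 4.2.** We reduce from Fact 2.1. Use (5) with
$$
D=Q,\qquad \ell=\lceil\theta^{-1}\log(\kappa/\theta)\rceil,\qquad g=\lambda k .
$$
Then $\theta e^{\theta\ell}\ge\kappa$, and $\ell\le C_0\log\kappa$ for an absolute constant $C_0$. The objective at zero equals $\lambda p=7^\ell g\le\kappa^{2C_0}g$.

If the formula is satisfiable, the vector in (4) has size $k$ and gain $g$.

Suppose the formula is far from satisfiable, and let $X$ have rank $s\le\kappa k$. Put $P=Q(\operatorname{diag}X)+\|\operatorname{off}X\|_F^2$. By (6) and Lemma A.2,
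$$
\Gamma(X)\le2\lambda\sqrt{5K_1\ell sP}-P\le5K_1\lambda^2\ell s\le10K_1C_0\,\frac{\log\kappa}{\kappa}\cdot\frac sk\cdot g ,
$$
where the last step uses $\lambda\le2/\kappa$. Restricting to diagonal matrices gives the same bound for vectors. ∎

**Proof of Corollary 4.3.** Fix an integer $\kappa\ge2$ such that $u(\kappa)\le\kappa$ and $Cu(\kappa)\log\kappa/\kappa\le1/4$. Run the algorithm on an instance from Theorem 4.2 with $\varepsilon=g/2$. Both the condition number and $f(0)/\varepsilon$ are bounded by constants. Accept if the output has size at most $k\,u(\kappa)$ and gain at least $g/2$.

Every restricted condition number is at most $\kappa$, so a successful run on a Yes instance is accepted. On a No instance, every point of size at most $k\,u(\kappa)$ has gain at most $g/4$, so no output is accepted. This decides an NP-hard problem in polynomial time, with one-sided error if the algorithm is randomized. ∎

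## Appendix B. Proof of Theorems 4.4 and 4.5

For the second penalty, soundness holds for all vectors, whether or not they are sparse.

**Lemma B.1.** *Suppose the formula is far from satisfiable, and let $D(x)=\frac13\big(Q(x)+\frac1{36}\|Mx\|^2+\|x^-\|^2\big)$. Then $\|x\|^2\le K_2D(x)$ for all $x\in\mathbb R^p$, where $K_2=10^4K^2$.*

*Proof.* First let $x\ge0$. For a nonnegative line $a$, put $c(a)=\sum_{\sigma\ne\sigma'}a(\sigma)a(\sigma')$, summing over ordered pairs. Then
$$
\omega(a^2)\le c(a),\qquad \|\varphi(a^2)-(\varphi a)^2\|_1\le c(a).
$$
For two nonnegative lines $a$ and $a'$, it follows that
$$
\|\varphi(a^2)-\varphi'(a'^2)\|_1\le c(a)+c(a')+\|\varphi a-\varphi'a'\|\,\|\varphi a+\varphi'a'\| .
$$
By the definition of $M$,
$$
k\,\mathbb E_{i,v}\sum_\tau c(x_v[i,\tau])=x^\top Mx .
$$
Sum the bounds above over lines and average over tests. Using Cauchy–Schwarz with (2) and (3), we get
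$$
k\,\mathbb E_e\|R_e(x^2)\|_1\le2x^\top Mx+28\sqrt{Q(x)}\,\|x\|,
\qquad k\,\mathbb E_{i,v}\,\omega_i(x_v^2)\le x^\top Mx .
$$
Lemma A.1 with $y=x^2$ now yields $\|x\|^2\le K\big(3x^\top Mx+28\sqrt{Q(x)}\,\|x\|\big)$. Hence
$$
\|x\|\le K\big(3\|Mx\|+28\sqrt{Q(x)}\big)\qquad\text{for all }x\ge0 .
$$

For general $x$, apply this to $x^+=x+x^-$. We have $\|Mx^+\|\le\|Mx\|+6\|x^-\|$ and $\sqrt{Q(x^+)}\le\sqrt{Q(x)}+\|x^-\|$. Therefore
$$
\|x\|\le\|x^+\|+\|x^-\|\le K\Big(18\cdot\frac{\|Mx\|}{6}+28\sqrt{Q(x)}+47\|x^-\|\Big).
$$
The claim follows from Cauchy–Schwarz, since $3(18^2+28^2+47^2)<10^4$. ∎

**Proof of Theorem 4.4.** Each of the three terms averaged in $D$ is convex with $2$-Lipschitz gradient, so $D$ is a penalty. Take $\ell=\kappa$ and $g=\lambda k/2$.

Suppose the formula is satisfiable. Each block of $Mx^\star$ has exactly $6\ell$ nonzero entries, all equal to $1/\ell$. Thus $D(x^\star)=k/(18\ell)\le\lambda k/2$, and $x^\star$ has gain at least $g$.

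Suppose the formula is far from satisfiable, and let $X$ have rank $s$. Lemma B.1 gives
$$
D(\operatorname{diag}X)+\|\operatorname{off}X\|_F^2\ge\|X\|_F^2/K_2 .
$$
Since $\operatorname{tr}X\le\sqrt s\,\|X\|_F$, equation (6) yields
$$
\Gamma(X)\le2\lambda\sqrt s\,\|X\|_F-\|X\|_F^2/K_2\le K_2\lambda^2s\le4K_2\,\frac{s}{\kappa k}\,g .
$$
This proves the claim for matrices, and hence for vectors. ∎

**Proof of Theorem 4.5.** The squared distance to a closed convex set containing zero is a penalty. We reduce from Fact 2.2 with $\zeta=\min(1/2,\eta^2\lambda)$.

If some labeling satisfies all edges, the indicator vector of its left labels lies in $\mathcal P$ and has $k$ ones. Its gain is $\lambda k=g$.

Otherwise, take any $z\in\mathcal P$. For each non-isolated $w\in W$, let $y_w$ be the common value of $\varphi_{uw}z_u$ over its neighbors $u$. Draw labels independently from the vectors $z_u$ and $y_w$, placing any missing probability on an arbitrary label. The edge $uw$ is satisfied with probability at least
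$$
\sum_\sigma z_u(\sigma)\,y_w(\varphi_{uw}(\sigma))\ge\|z_u\|^2 .
$$
By left-regularity, $\|z\|^2\le\zeta k$. So $\mathcal P$ lies in the ball of radius $\sqrt{\zeta k}$, and
$$
D(x)\ge\max\big(0,\|x\|-\sqrt{\zeta k}\big)^2\ge\|x\|^2-2\sqrt{\zeta k}\,\|x\| .
$$
For $X$ of rank $s$, equation (6) now gives
$$
\Gamma(X)\le2\big(\lambda\sqrt s+\sqrt{\zeta k}\big)\|X\|_F-(1+\lambda)\|X\|_F^2\le\frac{\big(\lambda\sqrt s+\sqrt{\zeta k}\big)^2}{1+\lambda}.
$$
Dividing by $g=\lambda k$ and using $\lambda/(1+\lambda)=1/\kappa$ and $\zeta\le\eta^2\lambda$ proves the claim. ∎

## Appendix C. Auxiliary lemmas on product spaces

**Lemma C.1.** *Every nonzero $a\in\mathbb R^{\Sigma^\ell}$ satisfies $\sum_{i=1}^\ell\omega_i(a)\le\|a\|_1\log\|a\|_0$.*

*Proof.* Draw a string $\sigma$ with probability $|a(\sigma)|/\|a\|_1$, and let $H$ denote Shannon entropy. A distribution whose largest atom is $\beta$ has entropy at least $-\log\beta\ge1-\beta$. Applying this on each line in direction $i$ gives
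$$
\frac{\omega_i(a)}{\|a\|_1}\le H\big(\sigma_i\mid(\sigma_j)_{j\ne i}\big)\le H\big(\sigma_i\mid(\sigma_j)_{j<i}\big).
$$
By the chain rule, the right sides sum to $H(\sigma)\le\log\|a\|_0$. ∎

For $v\in V^\ell$, let $v^{(i)}$ be obtained from $v$ by replacing coordinate $i$ with an independent uniform element of $V$.

**Lemma C.2.** *Let $h:V^\ell\to\mathbb R$ and $m:V^\ell\to[0,\infty)$, with $h(v)=0$ whenever $m_v=0$. With the convention $0/0=0$, define*
$$
\mathcal D(h,m)=\sum_{i=1}^\ell\mathbb E\,\frac{\big(h(v)-h(v^{(i)})\big)^2}{m_v+m_{v^{(i)}}}.
$$
*Then*
$$
\mathbb E|h-\mathbb Eh|\le\frac{\pi}{\sqrt2}\sqrt{\mathbb E m\cdot\mathcal D(h,m)} .
$$

*Proof.* In this proof, inner products are taken with respect to the uniform measure on $V^\ell$. Let $E_i$ be the operator that averages over coordinate $i$, and put $\psi=\operatorname{sign}(h-\mathbb Eh)$. For $\rho\in[0,1]$, define
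$$
T_\rho=\prod_{j}\big(\rho I+(1-\rho)E_j\big),\qquad
\psi_{i,\rho}=\prod_{j\ne i}\big(\rho I+(1-\rho)E_j\big)\psi .
$$
Then $T_1\psi=\psi$, $T_0\psi=\mathbb E\psi$, and $\frac{d}{d\rho}T_\rho\psi=\sum_i(I-E_i)\psi_{i,\rho}$. Write $\Delta_i\phi=\phi(v)-\phi(v^{(i)})$ for any function $\phi$. Since $\langle(I-E_i)\phi,h\rangle=\frac12\mathbb E[\Delta_i\phi\,\Delta_ih]$, we have
$$
\mathbb E|h-\mathbb Eh|=\langle(T_1-T_0)\psi,h\rangle=\frac12\int_0^1\sum_i\mathbb E\big[\Delta_i\psi_{i,\rho}\,\Delta_ih\big]\,d\rho. \tag{14}
$$

Fix $v$ and $\rho\in(0,1)$. Form $Y$ by keeping each coordinate of $v$ with probability $\rho$ and resampling it otherwise, independently. The function $G_i(c)=\mathbb E[\psi(Y)\mid Y_i=c]$ equals $\psi_{i,\rho}$ evaluated at $v$ with coordinate $i$ replaced by $c$.

The centered variables $G_i(Y_i)-\mathbb E\psi(Y)$ are projections of $\psi(Y)$ onto mutually orthogonal subspaces. By Bessel's inequality, $\sum_i\operatorname{Var}G_i(Y_i)\le1$.

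Let $Y_i'$ be an independent copy of $Y_i$. With probability $2\rho(1-\rho)$, exactly one of the two was resampled. Hence
$$
\operatorname{Var}G_i(Y_i)=\tfrac12\,\mathbb E\big(G_i(Y_i)-G_i(Y_i')\big)^2\ge\rho(1-\rho)\,\mathbb E\big[(\Delta_i\psi_{i,\rho})^2\mid v\big].
$$
So for every $v$,
$$
\sum_i\mathbb E\big[(\Delta_i\psi_{i,\rho})^2\mid v\big]\le\frac1{\rho(1-\rho)} .
$$
Multiply by $m_v$ and average over $v$. Since the pair $(v,v^{(i)})$ is exchangeable,
$$
\sum_i\mathbb E\big[(m_v+m_{v^{(i)}})(\Delta_i\psi_{i,\rho})^2\big]\le\frac{2\,\mathbb Em}{\rho(1-\rho)} .
$$
By Cauchy–Schwarz, the sum inside the integral in (14) is at most $\sqrt{2\,\mathbb Em\cdot\mathcal D(h,m)/(\rho(1-\rho))}$. The lemma follows from $\int_0^1(\rho(1-\rho))^{-1/2}\,d\rho=\pi$. ∎
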